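\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\parlabel}[1]{\smallskip\noindent\textbf{#1}\hspace{0.3em}}
\newcommand{\Mon}{M_{\mathrm{on}}}
\newcommand{\Moff}{M_{\mathrm{off}}}
\newcommand{\TT}{\mathbb{T}}

\begin{document}

\title{Width and the Processor Cost of\\ Online DAG Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel real-time tasks are commonly modeled as directed acyclic graphs (DAGs). A DAG job of width $w$, i.e., one that can be covered by $w$ paths, finishes in optimal time on $w$ dedicated processors. Most of these processors may be idle most of the time, which suggests that a scheduler that shares them among tasks needs far fewer.

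This paper determines how many processors of unchanged speed an online scheduler needs when a preemptive scheduler that knows all arrivals needs $M$. For implicit-deadline sporadic DAG tasks of width at most $w\ge2$, the worst-case ratio is exactly $w$. The lower bound holds for synchronous fork-join tasks of exponential size, and it allows the scheduler full knowledge of the task set and unlimited computation. It also yields task sets that need $\Omega(M^{3/2})$ processors.

Sharing does help under two restrictions. For sequences of DAG jobs whose relative deadlines are within a factor of two, the optimal ratio, with unlimited computation, is $\Theta(\sqrt w)$. For integer execution times and deadlines up to $D$, a polynomial-time reservation scheme uses $O((M+w)\log D)$ processors. For job sequences with $w\le M$, its ratio as a function of $D$ is optimal up to a factor $O(\log\log D)$.
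\end{abstract}

\section{Introduction}
\label{sec:intro}

Applications such as perception and control often meet their deadlines only if a single job runs on several processors at once. The sporadic DAG task model describes such applications by subtasks and precedence constraints. A timing analysis for this model must bound the \emph{intra-task} interference among the subjobs of one job and the \emph{inter-task} interference among different jobs.

Intra-task interference is classically bounded along a single path~\cite{graham}. Ueter et al.~\cite{ppp} and He et al.~\cite{helong,hemulti} obtained better bounds by following several paths at once. In particular, if $w$ paths cover the DAG, then $w$ processors remove intra-task interference completely.

Ueter et al.\ also asked how such results extend to inter-task interference. Their answer is to isolate every job in its own reservation. Isolation is expensive: on average, more than half of the reserved service is unused in their experiments. A task that needs its full width only briefly can waste almost $w-1$ of its $w$ processors.

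It is natural to blame isolation for this waste, since a global scheduler could stagger the parallel phases of different tasks. Speedup factors seem to support this view. Global EDF schedules every feasible sporadic DAG task set if the $M$ processors are faster by a factor $2-1/M$~\cite{bonifaci}. But faster processors also shorten the longest path, and additional processors do not. A designer who can only add cores therefore needs the answer to another question: \emph{if the workload is feasible on $M$ processors, how many processors of the same speed does an online scheduler need?}

For sequential tasks, $M$ processors suffice when deadlines are implicit~\cite{pfair,srinivasan}, and $O(M\log\log M)$ suffice in general~\cite{im}. We show that parallel tasks behave very differently. In the worst case, the waste of reserving a whole path cover is forced on every scheduler that does not know future arrival times. We are not aware of an earlier unbounded separation between online and clairvoyant processor requirements for preemptive sporadic DAG tasks of known structure.

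\parlabel{Contributions.}
All results concern identical processors and compare against preemptive schedules with migration.
\begin{itemize}
\item In Section~\ref{sec:width}, we prove that the worst-case ratio for implicit-deadline sporadic tasks of width at most $w\ge2$ is exactly $w$. For every $k$, we construct $k^2$ fork-join tasks of exponential size that are feasible on $k^2+8k(w-1)$ processors, while every online scheduler needs $k^2w$. For arbitrary deadlines, gang reservations match the factor $w$ up to $O(\log\log M)$.

\item In Section~\ref{sec:batch}, we prove that the optimal ratio is $\Theta(\sqrt w)$ for job sequences whose relative deadlines are within a factor of two. The scheduler is not required to run in polynomial time.

\item In Section~\ref{sec:hier}, we give a polynomial-time scheduler that uses $O((M+w)\log D)$ processors for integer parameters and deadlines up to $D$. It comes with a schedulability test for arbitrary-deadline sporadic tasks. For job sequences with $w\le M$, a ratio of $\Omega(\log D/\log\log D)$ is unavoidable.
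\end{itemize}

\section{Task Model and Problem Description}
\label{sec:model}

A task set $\TT$ consists of finitely many sporadic DAG tasks $\tau_i=(G_i,D_i,T_i)$. The relative deadline $D_i$ and the minimal inter-arrival time $T_i$ are positive integers. Deadlines are \emph{implicit} if $D_i=T_i$ for all tasks. A job that arrives at time $a\in\mathbb R_{\ge0}$ must be executed within its \emph{window} $[a,a+D_i)$. Logarithms are to base two.

\parlabel{DAG \& Volume.}
Each subtask $v$ of $G=(V,E)$ has an integer worst-case execution time (WCET) $p_v\ge1$. A subjob may execute once its predecessors have finished, on one processor at a time. The \emph{volume} is $C=\sum_vp_v$, and $L$ is the largest volume of a path. The \emph{width} is the least number of paths that cover $V$. By Dilworth's theorem~\cite{dilworth}, it equals the largest number of pairwise unordered subtasks.

\parlabel{Schedules.}
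Preemption and migration are allowed at all times. Every subjob executes for exactly its WCET. Our upper bounds remain valid under early completion, because a scheduler can idle through the unused time.

\begin{defn}[Feasibility and Online Schedulability]
A sequence of DAG jobs is \emph{feasible} on $M$ processors if some schedule on $M$ processors meets all of its deadlines. A task set is feasible if every job sequence that it can generate is feasible. A scheduler is \emph{online} if its decisions up to any time $t$ depend only on the arrivals up to $t$. We write $\Moff(\TT)$ for the least number of processors on which $\TT$ is feasible. We write $\Mon(\TT)$ for the least number on which a single online scheduler meets all deadlines of all sequences of $\TT$.
\end{defn}

The online scheduler may depend on $\TT$, so only the arrival times are unknown to it. We also consider general \emph{job sequences}, in which the DAG and the deadline of a job are revealed at its arrival. In that setting, the scheduler is told in advance a number $M$ of processors on which the sequence is feasible, as well as bounds on the widths and deadlines. Upper bounds for job sequences apply to sporadic task sets, and lower bounds for sporadic task sets apply to job sequences.

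\section{Width \& Inter-Task Interference}
\label{sec:width}

This section proves our main result.

\begin{thm}[Exact Processor Cost]
\label{thm:main}
For every integer $w\ge2$,
\[
\sup_{\TT}\frac{\Mon(\TT)}{\Moff(\TT)}=w,
\]
where $\TT$ ranges over all implicit-deadline sporadic DAG task sets whose tasks have width at most $w$ and satisfy $L_i\le D_i$.
\end{thm}

The upper bound combines known ideas and is given first. The new part is the lower bound in Sections~\ref{sec:pipe} to~\ref{sec:on}.

\subsection{Path Cover Reservations}

Let $e_v$ be the largest volume of a path that ends in a predecessor of $v$, with $e_v=0$ for a source. The \emph{earliest schedule} of a job that arrives at $a$ executes each $v$ in $[a+e_v,a+e_v+p_v)$.

\begin{lem}[Path Cover, cf.~\cite{ppp}]
\label{lem:cover}
The earliest schedule of a job of width at most $w$ uses at most $w$ processors and ends at $a+L$. By any time, it has given every subjob at least as much execution as any other schedule of the job.
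\end{lem}

\begin{proof}
At most one subjob of each covering path executes at a time, and $\max_v(e_v+p_v)=L$. No schedule can start $v$ before $a+e_v$.
\end{proof}

\begin{thm}[Path Cover Reservations]
\label{thm:upper}
Let all DAGs have width at most $w$, where $w\ge2$.
\begin{enumerate}
\item An implicit-deadline task set that is feasible on $M$ processors can be scheduled online on $wM$ processors.
\item A job sequence that is feasible on $M\ge4$ processors can be scheduled online on $O(wM\log\log M)$ processors.
\end{enumerate}
\end{thm}

\begin{proof}
\parlabel{Implicit Deadlines.}
We use federated scheduling~\cite{li}. Feasibility implies $L_i\le T_i$ and $\sum_iC_i/T_i\le M$. Suppose that $h$ tasks have $C_i>T_i$. Each of them receives $w$ dedicated processors and meets its deadlines by Lemma~\ref{lem:cover}.

The other tasks have total utilization at most $M-h$. We execute them sequentially under partitioned EDF with first-fit assignment. Any two processors used by first-fit have combined utilization above one, so at most $2(M-h)$ are used. The total is at most $wh+2(M-h)\le wM$.

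\parlabel{Job Sequences.}
Im et al.~\cite{im} give an online algorithm that schedules on $O(M\log\log M)$ processors every sequence of preemptive sequential jobs that is feasible on $M$. Replace each DAG job by a sequential job of length $L$ with the same window. Restricting a feasible schedule to one longest path per job shows that this sequence is feasible on $M$ processors.

Apply their algorithm, and let each of its processors stand for a gang of $w$ processors. Whenever a sequential job is served, the gang advances the earliest schedule of the corresponding DAG job. This is a gang reservation in the sense of~\cite{ppp}, with size $w$ and budget $L$.
\end{proof}

\subsection{Pipelines and Their Progress}
\label{sec:pipe}

Our lower bounds use only synchronous fork-join tasks~\cite{saifullah} of the following form.

\begin{defn}[Pipeline]
A \emph{pipeline} consists of stages $0,\dots,L-1$. A \emph{narrow} stage has one subtask and a \emph{wide} stage has $w$ subtasks, all with WCET one. Every subtask of a stage precedes every subtask of the next stage. The \emph{laxity} of a pipeline with relative deadline $D$ is $D-L$.

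For a job that arrives at an integer time $a$, let $\sigma(t)$ be the number of stages completed by time $t$. Its \emph{lag} at an integer time $t\in[a,a+L]$ is $y(t)=t-a-\sigma(t)$.
\end{defn}

For example, let $q$ pipelines with laxity $q-1$ arrive together, and let only their first stages be wide. Their earliest schedules need $qw$ processors. Delaying them by $0,1,\dots,q-1$ reduces this to at most $q+w-1$. The next lemma shows that a delay can never be taken back.

\begin{lem}[Lag]
\label{lem:lag}
In any schedule, the lag is a nondecreasing, nonnegative integer. If the job meets its deadline, then the lag is at most the laxity. If $y(t)=y(t')=y$ for integers $t<t'$, and stage $x-a-y$ is wide for every integer $x\in[t,t')$, then the job executes at least $w(t'-t-1)$ units of work in $[t,t']$.
\end{lem}

\begin{proof}
Every stage takes at least one time unit. Hence $\sigma(a)=0$ and $\sigma(t+1)\le\sigma(t)+1$, which gives the first claim. If the deadline is met, then $L\le\sigma(t)+(a+D-t)$, i.e., $y(t)\le D-L$. Finally, the $t'-t$ stages in the last claim are exactly those that complete in $(t,t']$. All but the first are executed entirely in this interval.
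\end{proof}

\subsection{The Task Set}

We use $k$ classes of $k$ tasks each. Each class works on a much finer time scale than the previous one. However the jobs of a class are delayed, there is a recurring interval in which all of them are wide. The adversary releases the next class into this interval.

If the scheduler reacts with further delays, the adversary aims again. Since lags only grow, it needs few attempts compared with the number of possible delay combinations. A clairvoyant scheduler can therefore choose delays that evade almost all of every attempt.

Fix $k\ge1$ and $w\ge2$, and let
\[
q=k^2,\qquad R=(6q)^2,\qquad \rho=3kR .
\]
Define time units $u_c$, a pattern length $P$, and periods $T_c$ by
\begin{align*}
u_k&=qw+1, & u_{c-1}&=3R^{k+1}u_c, & P&=u_0,\\
T_{k+1}&=P^2, & T_c&=\rho\,T_{c+1},
\end{align*}
for $c=k,\dots,1$. Number the vectors $\gamma\in\Gamma=\{0,\dots,R-1\}^k$ by $\nu(\gamma)\in\{0,\dots,R^k-1\}$, and put
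\[
b_{c,\gamma}=(3\nu(\gamma)+1)Ru_c .
\]

\begin{defn}[Task Set $\TT_{k,w}$]
For $c,i\in\{1,\dots,k\}$, task $\tau_{c,i}$ of \emph{class} $c$ is a pipeline with period and deadline $T_c$ and with $L_c=T_c-Ru_c+1$ stages. Stage $j$ is wide if and only if $j\bmod P$ lies in
\[
B_{c,i}=\bigcup_{\gamma\in\Gamma}\big[\,b_{c,\gamma}-(\gamma_i+1)u_c,\ b_{c,\gamma}-(\gamma_i-1)u_c\big).
\]
\end{defn}

The laxity of class $c$ is $Ru_c-1$. We call $\lfloor y/u_c\rfloor$ the \emph{level} of a job of class $c$ with lag $y$. If the job meets its deadline, its level is at most $R-1$. An \emph{arc} is a half-open interval taken modulo $P$.

\begin{lem}[Wide Positions]
\label{lem:pos}
The following hold for all $c$ and $i$.
\begin{enumerate}
\item If $\lfloor y/u_c\rfloor=\gamma_i$, then $B_{c,i}+y\supseteq[b_{c,\gamma},b_{c,\gamma}+u_c)$.
\item $B_{c,i}+zu_c\subseteq[0,u_{c-1})$ for all $z\in\{0,\dots,R-1\}$.
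\item An arc of length at most $u_c$ meets $B_{c,i}+zu_c$ for at most three of these values of $z$.
\end{enumerate}
\end{lem}

\begin{proof}
For the first claim, shift the interval of $\gamma$ by $y\in[\gamma_iu_c,(\gamma_i+1)u_c)$. It then starts before $b_{c,\gamma}$ and ends no earlier than $b_{c,\gamma}+u_c$.

Under each shift $zu_c$, the interval of $\gamma$ stays inside the zone
\[
\big[\,3\nu(\gamma)Ru_c,\ (3\nu(\gamma)+2)Ru_c\big).
\]
All zones lie in $[0,u_{c-1})$, which gives the second claim. They are separated by gaps of at least $Ru_c$, also modulo $P$, so an arc of length at most $u_c$ meets at most one zone. Inside that zone, a half-open interval of length $2u_c$ moves in steps of $u_c$. It meets the arc in at most three positions.
\end{proof}

\subsection{Clairvoyant Scheduling}

\begin{thm}[Feasibility]
\label{thm:off}
$\Moff(\TT_{k,w})\le k^2+8k(w-1)$.
\end{thm}

\begin{proof}
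Fix any job sequence of $\TT_{k,w}$, with real arrival times. For each job $J$, we choose $z_J\in\{0,\dots,R-1\}$. A job of $\tau_{c,i}$ that arrives at $a$ waits for $z_Ju_c$ time units and then executes one stage per time unit. It meets its deadline.

Modulo $P$, this job is wide only within its \emph{pattern} $a+z_Ju_c+B_{c,i}$. By Lemma~\ref{lem:pos}(2), the pattern lies in the arc $A_J=a+[0,u_{c-1})$, which does not depend on $z_J$.

Divide time into epochs of length $T_1$. We choose the delays separately for the jobs that arrive in each epoch.

\parlabel{Choice of Delays.}
Choose the $z_J$ of one epoch independently and uniformly at random. For jobs $J,J'$ of this epoch, say that $J'$ \emph{hits} $J$ if it has a smaller class index, their windows intersect, and the pattern of $J'$ meets $A_J$.

Fix $J$ of class $c$. A task of class $c'<c$ has a longer period, so at most two of its windows intersect the window of $J$. Hence at most $2q$ jobs can hit $J$. The arc $A_J$ has length $u_{c-1}\le u_{c'}$. By Lemma~\ref{lem:pos}(3), each of these jobs hits $J$ with probability at most $3/R$, and they do so independently. Thus
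\[
\Pr[\text{at least $3k$ jobs hit }J]\le\Big(\frac{6q}{R}\Big)^{3k}=R^{-3k/2}.
\]
At most $q\rho^{k-1}$ jobs arrive in an epoch. Since $\rho\le R^{3/2}$ and $q<R^{3/2}$, this is less than $R^{3k/2}$. By the union bound, some choice of delays leaves every job with fewer than $3k$ hits. Fix such a choice in every epoch.

\parlabel{Number of Processors.}
Consider the jobs of one epoch that are wide at time $t$, and let $J$ be one with the largest class index. At most $k$ of them are in the class of $J$, and all others hit $J$. So there are at most $4k$ of them.

The jobs that execute at $t$ come from at most two epochs, and there is at most one per task. Therefore at most $q$ jobs execute at $t$, and at most $8k$ of them are wide.
\end{proof}

\subsection{Online Scheduling}
\label{sec:on}

\begin{algorithm}[tb]
\caption{$\textsc{Attack}(c,a)$}
\label{alg:attack}
\begin{algorithmic}[1]
\Require Class $c\in\{1,\dots,k+1\}$, integer time $a$.
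\If{$c=k+1$} \textbf{return};
\EndIf
\State release one job of each of $\tau_{c,1},\dots,\tau_{c,k}$ at time $a$;
\For{$j=0,\dots,kR-1$}
\State $s\gets a+2jT_{c+1}$; \Comment{\emph{slot} $[s,s+2T_{c+1}]$}
\State $\gamma\gets$ the levels of these $k$ jobs at time $s$;
\State choose $a'\in[s,s+P)$ with $a'\equiv a+b_{c,\gamma}\pmod P$;
\State $\textsc{Attack}(c+1,a')$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}[Online Lower Bound]
\label{thm:on}
$\Mon(\TT_{k,w})=k^2w$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:cover} shows that $qw$ processors suffice. Conversely, suppose that an online scheduler on $m$ processors meets all deadlines of all sequences of $\TT_{k,w}$. We generate arrivals by $\textsc{Attack}(1,0)$ in Algorithm~\ref{alg:attack}. The levels at time $s$ depend only on earlier arrivals, and they form a vector in $\Gamma$ by Lemma~\ref{lem:lag}. So the procedure is well defined.

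\parlabel{Legality.}
Since $Ru_c\le P\le T_{c+1}$, we have
\[
L_c\ge3kRT_{c+1}-P\ge2kRT_{c+1}.
\]
Thus all slots of $\textsc{Attack}(c,a)$ lie in $[a,a+L_c]$. Each interval $[a',a'+T_{c+1}]$ lies in its own slot. By induction on the class, the windows of any one task are disjoint, so the minimal inter-arrival times are respected.

\parlabel{Quiet Slots.}
The levels of the $k$ jobs of one call never decrease, and their sum is at most $k(R-1)$. There are $kR$ slots, so in at least one of them no level changes. Call such a slot \emph{quiet}.

Start from $\textsc{Attack}(1,0)$ and repeatedly pass to the call made in a quiet slot. This yields times $a_1,\dots,a_{k+1}$ and level vectors $\gamma^1,\dots,\gamma^k$. We consider the $q$ jobs released by these calls. Throughout $[a_{k+1},a_{k+1}+P^2]$, the job of $\tau_{c,i}$ has level $\gamma^c_i$.

Modulo $P$, we have for every $c$
\[
a_{c+1}+[0,u_c)=a_c+[b_{c,\gamma^c},b_{c,\gamma^c}+u_c)\subseteq a_c+[0,u_{c-1}).
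\]
These arcs are therefore nested, and for every $c$,
\begin{equation}
\label{eq:nest}
a_{k+1}+[0,u_k)\subseteq a_c+[b_{c,\gamma^c},b_{c,\gamma^c}+u_c)\pmod P .
\end{equation}

\parlabel{Overload.}
The laxities of the $q$ jobs sum to less than $qRu_1\le P$. Lags are nondecreasing integers. Hence none of the $q$ lags changes in at least one of the $P$ disjoint intervals
\[
a_{k+1}+jP+[0,u_k],\qquad j=0,\dots,P-1 .
\]
Let $[t,t+u_k]$ be such an interval, and let the job of $\tau_{c,i}$ have lag $y$ in it. By Eq.~\eqref{eq:nest} and Lemma~\ref{lem:pos}(1), its stage $x-a_c-y$ is wide for every integer $x\in[t,t+u_k)$.

By Lemma~\ref{lem:lag}, each of the $q$ jobs executes at least $w(u_k-1)$ units of work in this interval. With $u_k=qw+1$, we obtain
\[
m\ge qw\cdot\frac{u_k-1}{u_k}>qw-1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The ratio is at most $w$ by Theorem~\ref{thm:upper}. By Theorems~\ref{thm:off} and~\ref{thm:on}, the ratio of $\TT_{k,w}$ is at least $w/(1+8(w-1)/k)$, which tends to $w$ as $k\to\infty$.
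\end{proof}

\subsection{Consequences \& Discussion}

Taking $k=w$ shows that the $O(M\log\log M)$ bound for sequential jobs has no counterpart for DAGs.

\begin{cor}[Superlinear Processor Demand]
\label{cor:super}
For $M=9w^2$ and every $w\ge2$, there is an implicit-deadline sporadic set of pipelines that is feasible on $M$ processors and needs $M^{3/2}/27$ processors online. In terms of its largest deadline $D$, the ratio is $\Omega(\sqrt{\log D/\log\log D})$.
\end{cor}

\begin{proof}
The set $\TT_{w,w}$ is feasible on $9w^2$ processors and needs $w^3$ online. Its largest deadline is $D=\rho^wP^2$, so $\log D=\Theta(w^2\log w)$.
\end{proof}

\parlabel{Randomization.}
Random decisions do not help over an infinite horizon. Algorithm~\ref{alg:attack} can produce only finitely many sequences, say $N$, and all their windows lie in $[0,T_1]$. (If a lag exceeds the laxity, a miss is already certain, and we continue with any $\gamma\in\Gamma$.) Concatenate independent uniform choices among these sequences. A deterministic scheduler on fewer than $k^2w$ processors that has met all deadlines so far fails in the next block with probability at least $1/N$. Hence it fails almost surely. By averaging, every randomized scheduler fails almost surely on some fixed sequence.

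\parlabel{Scope.}
The construction uses very small laxities relative to the deadlines. This is necessary: if $D_i\ge(1+\varepsilon)L_i$ for all tasks, then federated scheduling with Graham's bound needs only $O((1+1/\varepsilon)M)$ processors for implicit deadlines~\cite{graham,li}. The construction also uses widely spread deadlines and exponentially large parameters. The next two sections show that both are necessary for a ratio of order $w$.

\section{Batch Scheduling for Similar Deadlines}
\label{sec:batch}

A job that has followed its earliest schedule is ahead of every other schedule, so it can still switch to any of them. We use this to postpone decisions until a whole batch of jobs can share $M$ processors.

\begin{thm}[Batch Scheduling]
\label{thm:batch}
A job sequence with widths at most $w$ and relative deadlines in $[D,2D]$ that is feasible on $M$ processors can be scheduled online on at most $(9+6\sqrt w)M$ processors, given unlimited computation.
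\end{thm}

\begin{proof}
The \emph{density} of a job is its volume divided by its relative deadline. A job is \emph{light} if its density is at most $1/2$, and \emph{heavy} otherwise. The jobs that arrive in an interval $(t-2D,t]$ have their windows in $(t-2D,t+2D)$. By feasibility, their total volume is at most $4DM$. So their total density is at most $4M$, and fewer than $8M$ of them are heavy.

\parlabel{Light Jobs.}
These are executed sequentially on $8M$ processors. When one arrives, there is a processor on which the jobs with unexpired windows have total density at most $1/2$. We assign the job to it. The density on each processor never exceeds one, so EDF meets all deadlines.

\parlabel{Heavy Jobs.}
Let $n=\lceil M\sqrt{8/w}\,\rceil$. An arriving heavy job joins the \emph{open batch} and follows its earliest schedule. When the $n$-th job joins, the batch is closed and a new one is opened. The open batch needs at most $(n-1)w$ processors.

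At the closing time, we compute a feasible schedule $S$ of the $n$ jobs on $M$ processors, using their original windows. It exists because they are part of a feasible sequence. The batch receives $M$ processors and follows $S$ from then on, idling in place of work that is already done.

By Lemma~\ref{lem:cover}, every subjob has at that moment received at least as much execution as in $S$. Hence it finishes no later than in $S$, and all precedence constraints and deadlines are met.

\parlabel{Number of Processors.}
A batch returns its processors at most $2D$ time units after it is closed. At most $8M/n+1$ batches are closed in $(t-2D,t]$. The total is at most
\[
8M+(n-1)w+M\Big(\frac{8M}{n}+1\Big)\le9M+2\sqrt{8w}\,M .\qedhere
\]
\end{proof}

The square root cannot be improved. The adversary can no longer let short jobs expire and aim again. Instead, it forces one irreversible delay in each class.

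\begin{thm}[Lower Bound for Equal Deadlines]
\label{thm:equal}
Let $k\ge1$ and $w\ge2$. Every deterministic online scheduler on fewer than $kw$ processors misses a deadline on some sequence of pipelines of width $w$ that is feasible on $M=2k^2+w-1$ processors. All jobs have the same relative deadline $D$, which depends only on $k$ and $w$ and satisfies $\log D=O(k\log(2k)+\log w)$.
\end{thm}

\begin{proof}
In this proof, we use the parameters
\[
s=2k,\quad u_k=kw+1,\quad u_{c-1}=2s^2u_c,\quad \ell_c=su_c,
\]
together with $P=u_0$ and $D=(k+P+1)P$. The bound on $\log D$ follows from $P=(8k^2)^k(kw+1)$. Suppose that the scheduler meets all deadlines.

\parlabel{Arrivals.}
Set $\zeta_0=0$. For $c=1,\dots,k$, release $s$ pipelines of class $c$ at time $a=(c-1)P$, each with laxity $\ell_c$. Pipeline $i\in\{0,\dots,s-1\}$ has the \emph{center} $\zeta_{c,i}=\zeta_{c-1}+(2i+1)\ell_c$ and the \emph{zone} $[\zeta_{c,i}-\ell_c,\zeta_{c,i}+\ell_c)$. The zones of class $c$ partition $[\zeta_{c-1},\zeta_{c-1}+u_{c-1})$.

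Stage $j$ of pipeline $i$ is wide if and only if $j<u_c$, or
\begin{equation}
\label{eq:block}
a+j\in rP+[\zeta_{c,i}-\ell_c,\zeta_{c,i})
\end{equation}
for an integer $r$ with $k\le r<k+P$.

In $[a,a+2u_c]$, the scheduler executes less than $2kwu_c=swu_c$ units of work. So some pipeline of class $c$ has not completed its first $u_c$ stages by time $a+2u_c<a+P$. Its lag then exceeds $u_c$. We \emph{mark} one such pipeline and let $\zeta_c$ be its center. The intervals $Z_c=[\zeta_c,\zeta_c+u_c)$ are nested and lie in $[0,P)$.

\parlabel{Feasibility.}
In class $c$, start the marked pipeline immediately, and delay the others by $u_c,2u_c,\dots,(s-1)u_c$. Afterwards, every pipeline executes one stage per time unit and meets its deadline. The initial wide stages occupy disjoint intervals in $[(c-1)P,cP)$.

The stages in Eq.~\eqref{eq:block} are executed from time $kP$ on and, modulo $P$, inside the zone of their pipeline. Those of the marked pipeline lie to the left of $\zeta_c$. So in this phase, no pipeline of class $c$ is wide in $Z_c$, which contains all zones of the later classes. Hence at most one of the $2k^2$ jobs is wide at any time, and $2k^2+w-1$ processors suffice.

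\parlabel{Overload.}
In the online schedule, the marked pipeline of class $c$ has a lag $y\in[u_c,\ell_c]$ throughout $[kP,(k+P)P]$. For an integer $x\in rP+Z_c$ with $k\le r<k+P$, we have $x-y\in rP+[\zeta_c-\ell_c,\zeta_c)$. So stage $x-a-y$ is wide.

Since $\sum_c\ell_c<P$, no marked pipeline changes its lag in at least one of the $P$ intervals $rP+[\zeta_k,\zeta_k+u_k]$. By Lemma~\ref{lem:lag}, the scheduler executes at least $kw(u_k-1)>(kw-1)u_k$ units of work in this interval. This is impossible on fewer than $kw$ processors.
\end{proof}

\begin{cor}[Similar Deadlines]
\label{cor:equal}
For job sequences of width at most $w$ whose relative deadlines are within a factor of two, the best ratio of a deterministic online scheduler with unlimited computation is $\Theta(\sqrt w)$. As a function of the largest deadline $D$, the ratio is $\Omega(\log D/\log\log D)$, even if $w\le M$.
\end{cor}

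\begin{proof}
The upper bound is Theorem~\ref{thm:batch}. In Theorem~\ref{thm:equal}, take $k=\lfloor\sqrt w\rfloor$. Then $w\le M<3w$, the ratio exceeds $k/3$, and $\log D=\Theta(k\log(2k))$.
\end{proof}

\section{Hierarchical Scheduling}
\label{sec:hier}

We now give an efficient scheduler that nearly matches the second bound of Corollary~\ref{cor:equal} for arbitrary deadlines. When a job arrives, it receives one non-preemptive reservation per subjob. The total budget equals the volume of the job. Throughout this section, all widths are at most $w$, all relative deadlines are at most $D$, and no longest path exceeds the deadline of its job.

\subsection{Subjob Reservation System}

Consider a job $J$ with arrival time $a$ and relative deadline $D_J$. Let $l_v$ be $D_J$ minus the largest volume of a path that starts with $v$. The offsets $(e_v)$ and $(l_v)$ both respect the precedence constraints and the deadline. Therefore so do their convex combinations.

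\begin{defn}[$\alpha$-Reservation System]
For $\alpha\in[0,1]$, let $z_v=a+e_v+\alpha(l_v-e_v)$. The \emph{$\alpha$-reservation system} of $J$ reserves one processor for $v$ during $[z_v,z_v+p_v)$. We write $y_{J,\alpha}(t)$ for the number of \emph{padded} intervals $[z_v,z_v+p_v+1)$ that contain $t$. With $W_v=a+[e_v,l_v+p_v+1)$, the \emph{demand} of $J$ is
\[
g_J(t)=\sum_{v:\,t\in W_v}\frac{2(p_v+1)}{|W_v|}.
\]
\end{defn}

\begin{lem}[Demand]
\label{lem:demand}
For all $t$ and $\alpha$, we have $y_{J,\alpha}(t)\le2w$ and $\int_0^1y_{J,\alpha}(t)\,d\alpha\le g_J(t)$. If a job sequence is feasible on $M$ processors, then $\sum_Jg_J(t)\le16M\log(D+1)$.
\end{lem}

\begin{proof}
Since all WCETs are at least one, at most two padded intervals of any covering path contain $t$. This gives the first claim.

The padded interval of $v$ lies in $W_v$. It contains $t$ for a set of values $\alpha$ of measure at most
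\[
\min\Big\{1,\frac{p_v+1}{l_v-e_v}\Big\}\le\frac{2(p_v+1)}{|W_v|},
\]
where the minimum is one if $l_v=e_v$. This gives the second claim.

For the last claim, consider the subjobs of all jobs with $t\in W_v$ and $2^j\le|W_v|<2^{j+1}$. A feasible schedule executes each $v$ within $W_v$, and so within $(t-2^{j+1},t+2^{j+1})$. Their total volume is thus at most $2^{j+2}M$. Since $2(p_v+1)\le4p_v$, they contribute at most $16M$ to the demand. As $2\le|W_v|\le D+1$, at most $\log(D+1)$ values of $j$ occur.
\end{proof}

The scheduler chooses $\alpha$ by a multiplicative potential, in the manner of~\cite{raghavan,aspnes}. It treats each epoch $[jD,(j+1)D)$ separately. For this epoch, it keeps a weight function $\omega$ on $I=[jD,(j+3)D)$, initially equal to one. When a job $J$ arrives in the epoch, it performs the update
\begin{equation}
\label{eq:update}
\omega(t)\gets\omega(t)\cdot\frac{1+y_{J,\alpha}(t)/(2w)}{1+g_J(t)/(2w)}
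\end{equation}
with the $\alpha$ that minimizes the new value of $\int_I\omega$. The job receives the corresponding $\alpha$-reservation system. Each reservation takes any free processor when it starts.

The objective is a continuous, piecewise linear function of $\alpha$. Its breakpoints occur where an end of a padded interval meets a breakpoint of $\omega$ or $g_J$. For rational arrival times, the minimum is therefore found in time polynomial in the description of the jobs that have arrived in the epoch.

\begin{thm}[Reservation Provisioning]
\label{thm:res}
If $\sum_Jg_J(t)\le U$ for all $t$, then this scheduler meets all deadlines on at most $3U+4w\log(3D)$ processors. In particular, it uses at most $(48M+4w)\log(3D)$ processors on every job sequence that is feasible on $M$ processors.
\end{thm}

\begin{proof}
Deadlines and precedence constraints hold by construction, so it suffices to bound the number of simultaneous reservations. By Lemma~\ref{lem:demand}, the factor in Eq.~\eqref{eq:update} averages to at most one over $\alpha$, for every $t$. Hence $\int_I\omega$ never increases and is always at most $3D$.

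Suppose that $X$ reservations of the epoch contain a time $t$. Their padded intervals all contain $[t,t+1]$, which lies in $I$. We use $1+x\ge2^x$ for $x\in[0,1]$ in the numerators of Eq.~\eqref{eq:update}, and $1+x\le e^x$ in the denominators. This gives $\omega\ge2^{X/(2w)}e^{-U/(2w)}$ on $[t,t+1]$. Therefore
\[
X\le U\log e+2w\log(3D).
\]
The reservations that contain $t$ belong to at most two epochs, and $2\log e<3$. This proves the first claim. The second follows from Lemma~\ref{lem:demand}.
\end{proof}

\subsection{Schedulability Test}

For a sporadic task $\tau_i$, let $g_i$ be the demand of a job that arrives at time zero, and define
\[
U_i=\sum_{j\ge0}\ \max_{jT_i\le x<(j+1)T_i}g_i(x).
\]
The function $g_i$ is piecewise constant with at most $2|V_i|$ breakpoints. Blocks $[jT_i,(j+1)T_i)$ without a breakpoint can be counted by division, so $U_i$ is computable in polynomial time.

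\begin{cor}[Arbitrary-Deadline Test]
An arbitrary-deadline sporadic task set with widths at most $w$ and $L_i\le D_i\le D$ is schedulable on $m$ processors if
\[
3\sum_iU_i+4w\log(3D)\le m .
\]
If the task set is feasible on $M$ processors, then this condition holds for every $m\ge(96M+4w)\log(3D)$.
\end{cor}

\begin{proof}
At any time, the elapsed times since the arrivals of different jobs of $\tau_i$ lie in different blocks. Hence $\sum_Jg_J(t)\le\sum_iU_i$, and Theorem~\ref{thm:res} applies.

For the second claim, either the even or the odd blocks contribute at least $U_i/2$ to $U_i$. Choose a maximizer $x$ in each of these blocks, and release a job of $\tau_i$ at $t-x$, for one large $t$ common to all tasks. The releases of $\tau_i$ are at least $T_i$ apart, so the sequence is feasible on $M$ processors. Lemma~\ref{lem:demand} gives $\sum_iU_i/2\le16M\log(D+1)$.
\end{proof}

\section{Related Work}
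\label{sec:related}

Multi-path bounds for a single DAG job were introduced in~\cite{ppp,helong}, and He et al.~\cite{hemulti} compute an optimal path collection by minimum-cost flow. Federated scheduling~\cite{li} and its reservation-based variants~\cite{ueter18,ppp} apply single-job bounds to task sets. Worst-case guarantees in this area are usually stated as speedup or capacity augmentation factors~\cite{bonifaci,li,saifullah}. Chen~\cite{chen} showed that federated scheduling has no constant speedup factor for constrained deadlines. That lower bound concerns one family of schedulers, whereas ours concern all online schedulers.

Optimal online schedulers exist for implicit-deadline sequential tasks~\cite{pfair,srinivasan} and for the work-limited parallel tasks of Collette et al.~\cite{collette}. Fisher et al.~\cite{fisher} proved that none exists for sequential sporadic tasks with general deadlines. Theorem~\ref{thm:main} shows that fork-join structure alone rules out optimality, already for implicit deadlines and width two.

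Online processor minimization for sequential jobs goes back to Phillips et al.~\cite{phillips}. Chen, Megow and Schewior~\cite{cms} obtained the ratio $O(\log M)$, and Im et al.~\cite{im} improved it to $O(\log\log M)$. For non-preemptive jobs, Saha~\cite{saha} proved an unbounded lower bound using nested intervals, and we borrow that idea. Her argument relies on decisions that cannot be revised. Our schedulers may preempt at any time, and the task set of Section~\ref{sec:width} must in addition be feasible for every arrival pattern. Agrawal et al.~\cite{agrawal} give lower bounds for a different setting, in which the DAG itself is hidden from the scheduler.

Random initial delays, as in Theorem~\ref{thm:off}, are a standard tool from packet routing and job-shop scheduling~\cite{lmr}. Spreading demand evenly over a window, as in Section~\ref{sec:hier}, follows the average-rate idea of Yao et al.~\cite{yds}.

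\section{Conclusion and Future Work}
\label{sec:conclusion}

For implicit-deadline sporadic DAG tasks of width at most $w\ge2$, ignorance of future arrivals costs a worst-case factor of exactly $w$ in processors. Reserving a path cover for each task with utilization above one therefore has the best possible worst-case ratio. For job sequences with similar deadlines, the optimal ratio drops to $\Theta(\sqrt w)$. For integer deadlines up to $D$ and $w\le M$, a polynomial-time reservation scheme achieves the ratio $O(\log D)$.

Two gaps remain. First, the lower bounds of Section~\ref{sec:batch} are proved for job sequences, and we do not know whether they hold for sporadic task sets. Second, without a bound on the width, implicit-deadline task sets need $\Omega(M^{3/2})$ processors in the worst case by Corollary~\ref{cor:super}. Giving $M$ dedicated processors to each task with utilization above one shows that $O(M^2)$ suffice. The exact exponent is open.

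\end{document}
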